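\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
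\allowdisplaybreaks[2]
\title{\textbf{AdaGrad under Distance-Dependent Moments}\\[0.35em]
\large Exact Stationarity Exponents and Nonconvergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When gradient noise grows linearly with the distance from the initialization, ordinary SGD with a tuned stepsize finds an $\eps$-stationary point of a smooth, lower-bounded objective in $O(\eps^{-6})$ steps. We determine what happens when AdaGrad, with fixed hyperparameters, chooses the stepsize from the data. Under second-moment growth, AdaGrad-Norm needs $\exp\{\Theta(\eps^{-2})\}$ steps to visit an $\eps$-stationary point, even if the oracle is mean-square smooth. Under $p$th-moment growth, $2<p\le\infty$, its complexity is $\eps^{-14-16/(p-2)}$ up to logarithms. Under stochastic $L^p$-Lipschitz continuity it is $\eps^{-6-8/(p-2)}$ up to logarithms. In particular, for uniformly smooth sample losses, untuned AdaGrad-Norm attains the exponent of tuned SGD, with a variance bound required at only one point. The upper bounds are dimension-free, and the matching lower bounds hold in the plane. The original diagonal AdaGrad can fail altogether: on one fixed two-dimensional problem, with probability at least one half, its gradients stay bounded away from zero forever. The proofs measure the work done against the objective by the bias of the normalization. In the Lipschitz case this work is bounded by chaining along the past trajectory.
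\end{abstract}
\noindent\textbf{Keywords:} AdaGrad; nonconvex optimization; distance-dependent variance; stochastic Lipschitz continuity; lower bounds.

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 62L20; Secondary 60G42, 90C15, 90C26.

\section{Introduction}\label{sec:introduction}
Smooth sample losses do not give gradient noise of bounded variance. They give noise whose scale grows at most linearly in $\norm{x-x_1}$, which for second moments is the Blum--Gladyshev condition, or BG-0. \citet{wu2026} showed that unmodified SGD solves smooth nonconvex problems under this condition with $O(\eps^{-6})$ queries. That order is optimal by a lower bound of \citet{fazla2026}. The stepsize, however, must be small relative to the growth coefficient of the noise, and \citet{wu2026} leaves open how to obtain this coefficient from data.

The standard way to learn a noise scale during optimization is AdaGrad. Given fresh unbiased gradients $G_t=G(x_t,Z_t)$ and constants $\eta,B_0>0$, AdaGrad-Norm is the recursion
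\begin{equation}\label{eq:norm}
 B_t^2=B_{t-1}^2+\norm{G_t}^2,\qquad x_{t+1}=x_t-\eta G_t/B_t,\qquad x_1=0.
\end{equation}
Diagonal AdaGrad applies the same rule to each coordinate:
\begin{equation}\label{eq:diag}
 B_{t,i}^2=B_{t-1,i}^2+G_{t,i}^2,\qquad x_{t+1,i}=x_{t,i}-\eta G_{t,i}/B_{t,i},\qquad B_{0,i}=B_0.
\end{equation}
Under bounded variance, both reach accuracy $\eps$ in $\widetilde O(\eps^{-4})$ steps for every fixed $\eta$ and $B_0$. Here and below, a tilde hides powers of $\log(1/\eps)$.

A scaling argument suggests that~\eqref{eq:norm} should also tune itself under BG-0. Tuned SGD travels a distance of order at most $t^{1/6}$. At that distance the accumulator is of order $t^{1/6}\sqrt t$, and the resulting stepsize $t^{-2/3}$ is the tuned one. We show that this prediction is false except at one endpoint of the scale of assumptions, and we find the true rates. Our criterion is the first visit to a nearly stationary point,
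\begin{equation}\label{eq:tau}
 \tau_\eps=\inf\{t\ge1:\norm{\nabla F(x_t)}\le\eps\}.
\end{equation}
A lower bound on $\tau_\eps$ applies to every rule that outputs one of the iterates.

\subsection{Results and mechanism}
We use the two oracle classes of \citet{wu2026}. In $\cG_p$, the $L^p$ norm of the noise grows at most linearly. In the subclass $\cL_p$, the noise field is Lipschitz in $L^p$. The $O(\eps^{-6})$ guarantee for tuned SGD holds on all of these classes. For AdaGrad-Norm, the worst-case size of $\tau_\eps$ at fixed confidence is as follows (Corollary~\ref{cor:exact}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Moments & Moment growth, $\cG_p$ & Stochastic Lipschitz, $\cL_p$\\
\midrule
$p=2$ & $\exp\{\Theta(\eps^{-2})\}$ & $\exp\{\Theta(\eps^{-2})\}$\\
$2<p<\infty$ & $\widetilde\Theta(\eps^{-14-16/(p-2)})$ & $\widetilde\Theta(\eps^{-6-8/(p-2)})$\\
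$p=\infty$ & $\widetilde\Theta(\eps^{-14})$ & $\widetilde\Theta(\eps^{-6})$\\
\bottomrule
\end{tabular}
\end{center}
Thus AdaGrad-Norm is exponentially slower than SGD under BG-0. In the analysis of SGD, higher moments improve only the confidence, and two-point regularity serves only to verify moment growth. For AdaGrad-Norm, each of them changes the exponent.

Diagonal AdaGrad is worse. Its complexity is infinite on every $\cG_p$, and on every $\cL_p$ with $p<\infty$ (Theorem~\ref{thm:diag}). On $\cL_\infty$ it is at least $\exp(c\eps^{-4/3})$, already for a convex objective with affine two-point noise (Example~\ref{ex:affine}). For AdaGrad-Norm there is a remedy with a sharp threshold. The exponential lower bound persists for $B_0\le c\eps^{-2}$, whereas a value of $B_0$ larger by logarithmic factors gives $\widetilde O(\eps^{-6})$ on $\cG_2$ (Corollary~\ref{cor:accumulator}).

The following heuristic explains the exponents. The normalization caps the effect of a rare large gradient, so AdaGrad follows the typical oracle response rather than its mean. It can cross a ramp of width $\lambda$ in about $\lambda^2$ steps. At distance $r$, a shock of probability $\lambda^{-2}$ can carry a mean of order $r\lambda^{-2+2/p}$. The run can therefore climb a height $r\lambda^{-1+2/p}$ before seeing a shock. A height $\eps r$ pays for a descent of slope $\eps$ out to distance $2r$, where the climb can be repeated. This continues while
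\[
 \lambda\lesssim\eps^{-p/(p-2)}.
\]
Smoothness of the objective permits ramps as narrow as $\sqrt{\eps r}$, whereas a Lipschitz oracle needs a width of order $r$ to switch its shocks on. The largest reachable distances are then $R=\eps^{-(3p-2)/(p-2)}$ and $R=\eps^{-p/(p-2)}$, respectively. At distance $R$, symmetric noise of size $R$ slows the last descent to $R^4\eps^{-2}$ steps. Our upper bounds show that no other mechanism does worse, up to logarithms.

\subsection{Relation to existing work}
\paragraph{Distance growth.}
The growth condition goes back to \citet{blum1954} and \citet{gladyshev1965}; \citet{alacaoglu2025} compare it with other variance assumptions. Besides SGD, dynamic batching \citep{fazla2026} and normalized momentum \citep{upadhyay2026} attain $\eps^{-6}$. The latter method uses a horizon-dependent schedule that does not involve the noise constants. Our upper bounds take from \citet{wu2026} the idea of bounding descent and displacement together. Our lower bounds take from \citet{fazla2026} the idea of forcing travel before the noise is applied. In their construction the distance is limited to order $\Delta/\eps$, where $\Delta$ is the initial gap. The ramps carry AdaGrad much farther.

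\paragraph{Guarantees for AdaGrad.}
AdaGrad is due to \citet{duchi2011} and \citet{mcmahan2010}. Early nonconvex analyses include \citet{li2019} and \citet{ward2020}. \citet{faw2022}, \citet{wang2023}, and \citet{attia2023} allow the variance to grow with the gradient norm, and \citet{hong2024} also allow growth with the objective gap. \citet{yang2023} show that adaptive methods avoid an exponential penalty suffered by untuned SGD. None of these assumptions lets the noise grow along flat directions of the objective. We know of no earlier nonconvex upper or lower bound specific to AdaGrad under distance growth.

\paragraph{Lower bounds for adaptive methods.}
The use of a rare large gradient to mislead a normalized update is due to \citet{reddi2018}; see also \citet{faw2023}. \citet{drori2020} reshape an objective along a trajectory to keep it bounded below. \citet{crawshaw2025} prove lower bounds for AdaGrad under relaxed smoothness, and \citet{kovalev2026} does so for nonsmooth convex problems with unbounded gradients. \citet{liu2026} and the preprint \citet{heavy2026} study AdaGrad when a moment of order at most two is bounded uniformly in the parameter. In our examples the objective is globally smooth, and the noise is bounded at each point.

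\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:stopped} reduces stationarity to a bound on the work of the bias. Sections~\ref{sec:p} and~\ref{sec:two} prove the upper bounds for $p>2$ and $p=2$. Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:diag} treats diagonal AdaGrad, and Section~\ref{sec:discussion} states the limits of the results.

\section{Setup and moment assumptions}\label{sec:setup}
Let $Z,Z_1,Z_2,\ldots$ be iid, let $\F_t=\sigma(Z_1,\ldots,Z_t)$, and let $\E_{t-1},\Prob_{t-1}$ denote conditioning on $\F_{t-1}$. The symbols $\E_Z$, $\Prob_Z$, and $\norm\cdot_p$ integrate over $Z$ alone. For $p\in[2,\infty]$ put $p'=p/(p-1)\in[1,2]$. Expressions in $p$ are read as limits at $p=\infty$.

Fix $L,\Delta,K,\eta,B_0>0$ and $\nu\ge0$. Unless stated otherwise, positive constants $c,C$, and the meaning of ``small'' and ``large,'' depend only on these numbers and on $p$. They never depend on the dimension.

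\begin{assumption}[Objective and oracle]\label{ass:objective}
The function $F:\R^d\to\R$ has an $L$-Lipschitz gradient, and $F(0)-F_*\le\Delta$, where $F_*=\inf F$. The oracle $G$ is jointly measurable, and $\E_ZG(x,Z)=\nabla F(x)$ for all $x$. Its error is $e(x,z)=G(x,z)-\nabla F(x)$.
\end{assumption}
\begin{assumption}[Moment growth]\label{ass:growth}
For all $x$, $\norm{e(x,Z)}_p\le\nu+K\norm x$.
\end{assumption}
\begin{assumption}[Stochastic Lipschitz continuity]\label{ass:lipschitz}
We have $\norm{e(0,Z)}_p\le\nu$ and, for all $x,y$, $\norm{e(x,Z)-e(y,Z)}_p\le K\norm{x-y}$.
\end{assumption}
Let $\cG_p$ be the class of problems, in all dimensions, that satisfy Assumptions~\ref{ass:objective} and~\ref{ass:growth}. Define $\cL_p$ in the same way with Assumption~\ref{ass:lipschitz}. Then $\cL_p\subset\cG_p$, both classes shrink as $p$ increases, and $\cG_2$ is the BG-0 class up to a change of constants. The complexity of~\eqref{eq:norm} on a class $\mathcal C$ is
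\[
 N_\eps(\mathcal C)=\inf\{T:\Prob(\tau_\eps\le T)\ge3/4\text{ for every problem in }\mathcal C\}.
\]
We write $N_\eps^{\rm diag}(\mathcal C)$ for the same quantity under~\eqref{eq:diag}.

Smoothness and the lower bound on $F$ give the standard inequality $\norm{\nabla F(x)}^2\le2L\{F(x)-F_*\}$. Hence, on $\cG_p$,
\begin{equation}\label{eq:raw}
 \norm{G(x,Z)}_p\le\sqrt{2L\Delta}+\nu+(L+K)\norm x\le C(1+\norm x).
\end{equation}
Every step of~\eqref{eq:norm} has length at most $\eta$, so $x_t$ and $F(x_t)$ are bounded for each $t$. Put $g_t=\nabla F(x_t)$ and
\[
 w_t=\frac{\norm{G_t}^2}{B_t^2},\qquad q_t=\E_{t-1}w_t,\qquad
 \mu_t=\E_{t-1}\frac{G_t}{B_t},\qquad m_t=\E_{t-1}(\norm{G_t}-B_{t-1})_+.
\]
The mean step is $-\eta\mu_t$. We call $m_t$ the \emph{excess}.

\begin{lemma}[Elementary bounds]\label{lem:elementary}
On $\cG_p$, for all $t\ge1$ and $T\ge2$,
\begin{gather}
 \sum_{t\le T}w_t\le\log(B_T^2/B_0^2),\qquad \E\sum_{t\le T}q_t=\E\sum_{t\le T}w_t\le C\log T,\label{eq:log}\\
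 \norm{\mu_t}\le\sqrt{q_t},\qquad \Prob_{t-1}(\norm{G_t}>B_{t-1})\le2q_t,\qquad m_t\le\norm{G(x_t,Z)}_p(2q_t)^{1/p'},\label{eq:tail}\\
 \norm{g_t-B_{t-1}\mu_t}\le\min\{B_{t-1}q_t+m_t,\ \norm{G(x_t,Z)}_2\sqrt{q_t}\}.\label{eq:bias}
\end{gather}
\end{lemma}
\begin{proof}
We have $w_t=1-B_{t-1}^2/B_t^2\le\log(B_t^2/B_{t-1}^2)$, which telescopes. Since $\norm{x_t}\le\eta t$, \eqref{eq:raw} gives $\E B_T^2\le B_0^2+CT^3$. Jensen's inequality then proves~\eqref{eq:log}, and it also gives the first bound in~\eqref{eq:tail}. The second holds because $w_t>1/2$ when $\norm{G_t}>B_{t-1}$, and the third follows by H\"older's inequality.

Finally, $B_{t-1}/B_t=\sqrt{1-w_t}\in[1-w_t,1]$, so the left side of~\eqref{eq:bias} is at most $\E_{t-1}(\norm{G_t}w_t)$. Bound this by using $w_t\le1$ together with either $\norm{G_t}\le B_{t-1}+(\norm{G_t}-B_{t-1})_+$ or Cauchy--Schwarz.
\end{proof}

\section{A stopped descent--displacement bound}\label{sec:stopped}
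The excess can raise the objective only when it is at least comparable to the gradient, and then only over the length of the mean step. Both restrictions are recorded in the \emph{work}
\begin{equation}\label{eq:work}
 W_t=\min\{\norm{g_t},m_t\}\cdot\min\{\sqrt{q_t},\,m_t/B_{t-1}\}.
\end{equation}

\begin{lemma}[Descent per unit length]\label{lem:step}
On $\cG_2$, for every $t$,
\[
 \ip{g_t}{\mu_t}\ge\tfrac13\norm{g_t}\norm{\mu_t}-8\norm{g_t}q_t-32W_t.
\]
\end{lemma}
\begin{proof}
Omit the index $t$, and put $B=B_{t-1}$ and $\beta=Bq+m$. If $\beta\le\norm g/2$, then~\eqref{eq:bias} gives $B\ip g\mu\ge\norm g^2/2$ and $B\norm\mu\le3\norm g/2$. Thus $\ip g\mu\ge\norm g\norm\mu/3$.

Otherwise $\norm g<2\beta$ and $B\norm\mu\le3\beta$. If $m\le Bq$, this gives $\norm\mu\le6q$. If $m>Bq$, it gives $\norm g\le4m$ and $\norm\mu\le\min\{\sqrt q,6m/B\}$. In both cases $\norm g\norm\mu\le6\norm gq+24W$. Substitute this into the last term of $\ip g\mu\ge\frac13\norm g\norm\mu-\frac43\norm g\norm\mu$.
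\end{proof}

Let $0<\eps\le1$, and let $R$ be a large radius with $R\ge1/\eps$ and $R^2\ge B_0$. Put
\begin{equation}\label{eq:scales}
 \ell=\log R,\qquad H=\eps R\ge1,\qquad T=\lceil\ell^2R^4\eps^{-2}\rceil\le R^7.
\end{equation}
Define the $\F_{t-1}$-measurable variables
\[
 U_t=F(x_t)-F_*+\frac{\eps\eta}3\sum_{s<t}\norm{\mu_s},\qquad
 Q_t=\sum_{s<t}(q_s+w_s),\qquad M_t=\sum_{s<t}\Big(\frac{G_s}{B_s}-\mu_s\Big).
\]
The potential $U_t$ controls both the objective gap and the length of the mean path. Let $\sigma$ be the first $t\le T$ at which
\[
 \norm{g_t}\le\eps,\quad\text{or}\quad U_t>H,\quad\text{or}\quad Q_t>\ell^2,\quad\text{or}\quad\norm{M_t}>\ell,
\]
and put $\sigma=T+1$ if there is no such $t$. Then $\{t<\sigma\}\in\F_{t-1}$. Since $x_t=-\eta\sum_{s<t}\mu_s-\eta M_t$,
\begin{equation}\label{eq:local}
 \norm{x_t}\le3U_t/\eps+\eta\ell\le CR,\qquad\norm{g_t}\le\sqrt{2LH}\qquad(t<\sigma).
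\end{equation}

\begin{proposition}[Reduction to the work]\label{prop:stopped}
On $\cG_2$,
\begin{gather}
 \E_{t-1}U_{t+1}\le U_t+C(W_t+\sqrt H\,q_t)\qquad\text{on }\{t<\sigma\},\label{eq:drift}\\
 \Prob(\tau_\eps>T)\le\Prob(U_\sigma>H)+C/\ell.\label{eq:reduction}
\end{gather}
If a deterministic $\Lambda$ satisfies $W_t\le\Lambda q_t$ for all $t<\sigma$, then
\begin{equation}\label{eq:master}
 \Prob(\tau_\eps>T)\le C\Big(\frac1\ell+\frac\ell{\sqrt H}+\frac{\ell\Lambda}H\Big).
\end{equation}
The constants depend on $B_0$ only through a positive lower bound for it.
\end{proposition}
\begin{proof}
\emph{Step 1: the drift.}
Smoothness gives $\E_{t-1}F(x_{t+1})\le F(x_t)-\eta\ip{g_t}{\mu_t}+L\eta^2q_t/2$. Lemma~\ref{lem:step} and the bounds $\eps<\norm{g_t}\le\sqrt{2LH}$ and $H\ge1$ now yield~\eqref{eq:drift}.

\emph{Step 2: three exceptional events.}
By~\eqref{eq:log}, $\E Q_{T+1}\le C\ell$ and $\E\norm{M_{T+1}}^2\le C\ell$. By~\eqref{eq:raw} and~\eqref{eq:local}, $\E B_{\sigma-1}^2\le B_0^2+CTR^2\le CTR^2$. The inequalities of Markov and Doob show that, outside an event of probability $C/\ell$,
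\begin{equation}\label{eq:good}
 Q_{T+1}\le\ell^2,\qquad\max_{t\le T+1}\norm{M_t}\le\ell,\qquad B_{\sigma-1}^2\le\ell TR^2.
\end{equation}

\emph{Step 3: a short path cannot last long.}
Suppose that~\eqref{eq:good} holds, $\tau_\eps>T$, and $U_\sigma\le H$. Then $\sigma=T+1$ and $\sum_{t\le T}\norm{\mu_t}\le3R/\eta$. The second bound in~\eqref{eq:bias} gives
\[
 T\eps\le\sum_{t\le T}\norm{g_t}\le B_T\sum_{t\le T}\norm{\mu_t}+CR\sqrt{TQ_{T+1}}\le CR^2\sqrt{\ell T}.
\]
Thus $T\le C\ell R^4\eps^{-2}$, which contradicts~\eqref{eq:scales} for large $R$. This proves~\eqref{eq:reduction}.

If $W_t\le\Lambda q_t$, then summing~\eqref{eq:drift} and using~\eqref{eq:log} gives $\E U_\sigma\le\Delta+C\ell(\Lambda+\sqrt H)$. Markov's inequality proves~\eqref{eq:master}.
\end{proof}

\section{Stationarity under moments of order above two}\label{sec:p}
For a Lipschitz oracle, the bound on $m_t$ in~\eqref{eq:tail} is wasteful. A shock that is very large at $x_t$ must already have been large at earlier iterates. The budget on $\sum_sq_s$ then forces it to be rare. The next lemma makes this precise by a dyadic chaining argument in the time lag.

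\begin{lemma}[Chaining along the trajectory]\label{lem:chain}
On $\cL_p$, for every $t<\sigma$,
\[
 m_t\le C\ell^3R^{2/p}\sqrt{q_t}.
\]
\end{lemma}
\begin{proof}
Condition on $\F_{t-1}$. For $s\le t$, evaluate the oracle at $x_s$ with one common fresh sample, and set
\[
 Y_s=(\norm{G(x_s,Z)}-B_{t-1})_+ .
\]
Then $m_t=\E_ZY_t$ and $\norm{Y_1}_2\le C$. As $B_{t-1}\ge B_{s-1}$, \eqref{eq:tail} and Assumption~\ref{ass:lipschitz} give
\begin{equation}\label{eq:Y}
 \Prob_Z(Y_s>0)\le2q_s,\qquad\norm{Y_s-Y_{s'}}_p\le(L+K)\norm{x_s-x_{s'}}.
\end{equation}

Let $2^J\le t<2^{J+1}$, so that $J\le C\ell$. Put $t_0=t$ and $t_{J+1}=1$. For $1\le j\le J$, let $t_j$ minimize $q_s$ over the $2^{j-1}$ indices with $2^{j-1}\le t-s<2^j$. We have $Q_t\le\ell^2$ and $0\le t_j-t_{j+1}\le2^{j+1}$. Step $s$ has length $\eta\sqrt{w_s}$. Hence Cauchy--Schwarz and~\eqref{eq:local} give, for $0\le j\le J$,
\begin{equation}\label{eq:links}
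 q_{t_j}\le2^{1-j}\ell^2,\qquad
 \norm{x_{t_j}-x_{t_{j+1}}}\le C\ell\min\{2^{j/2},R\}\le C\ell\,2^{j(1/2-1/p)}R^{2/p}.
\end{equation}

Let $A_j=\{Y_{t_0}>0,\ldots,Y_{t_j}>0\}$. Then $Y_{t_j}\1_{A_j}\le|Y_{t_j}-Y_{t_{j+1}}|\1_{A_j}+Y_{t_{j+1}}\1_{A_{j+1}}$, and iteration yields
\[
 Y_t\le\sum_{j=0}^J|Y_{t_j}-Y_{t_{j+1}}|\1_{A_j}+Y_1\1_{A_0}.
\]
By~\eqref{eq:Y}, $\Prob_Z(A_j)\le2\min\{q_t,q_{t_j}\}$, so $\Prob_Z(A_j)^{1/p'}\le2q_t^{1/2}q_{t_j}^{1/2-1/p}$. H\"older's inequality and~\eqref{eq:links} bound the expectation of each summand by $C\ell^2R^{2/p}\sqrt{q_t}$, since the powers of $2^j$ cancel. The last term has expectation at most $\norm{Y_1}_2\sqrt{2q_t}$. Summing proves the lemma.
\end{proof}

\begin{theorem}[Polynomial upper bounds]\label{thm:upper}
Let $2<p\le\infty$. There is a constant $A$, depending only on $p$, such that AdaGrad-Norm satisfies, as $\eps\downarrow0$,
\begin{align}
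 \sup_{\cG_p}\ \Prob\{\tau_\eps>\eps^{-14-16/(p-2)}\log^A(1/\eps)\}&\longrightarrow0,\label{eq:upper-G}\\
 \sup_{\cL_p}\ \Prob\{\tau_\eps>\eps^{-6-8/(p-2)}\log^A(1/\eps)\}&\longrightarrow0.\label{eq:upper-L}
\end{align}
\end{theorem}
\begin{proof}
Take $R=\eps^{-\kappa}\log^a(1/\eps)$, with $\kappa\ge1$ and $a>2$ to be chosen. Then $\ell\asymp\log(1/\eps)$, the first two terms in~\eqref{eq:master} tend to zero, and $T=\widetilde O(\eps^{-2-4\kappa})$. It remains to arrange that $\ell\Lambda/H\to0$.

\emph{Moment growth.}
Put $\theta=p'/2<1$. For $t<\sigma$, \eqref{eq:raw}, \eqref{eq:tail}, and~\eqref{eq:local} give $m_t\le CRq_t^{1/p'}$. Therefore
\[
 W_t\le\norm{g_t}^{1-\theta}m_t^\theta\sqrt{q_t}\le\Lambda q_t,\qquad\Lambda=CH^{(1-\theta)/2}R^\theta.
\]
Choose $\kappa=(1+\theta)/(1-\theta)=3+4/(p-2)$. Then
\[
 \Lambda/H=C\eps^{-(1+\theta)/2}R^{-(1-\theta)/2}=C\{\log(1/\eps)\}^{-a(1-\theta)/2}.
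\]
A large $a$ proves~\eqref{eq:upper-G}.

\emph{Stochastic Lipschitz continuity.}
Since $W_t\le m_t\sqrt{q_t}$, Lemma~\ref{lem:chain} permits $\Lambda=C\ell^3R^{2/p}$. With $\kappa=p/(p-2)$ we get $\Lambda/H=C\ell^3\{\log(1/\eps)\}^{-a(1-2/p)}$. A large $a$ proves~\eqref{eq:upper-L}.
\end{proof}

\begin{remark}[Smooth sample losses]\label{rem:smooth}
The proof of~\eqref{eq:upper-L} uses only the second moment at the origin. Suppose that $G(x,z)=\nabla_xf(x,z)$ is unbiased, every $f(\cdot,z)$ is $L$-smooth, and $\norm{e(0,Z)}_2\le\nu$. The increment condition then holds with $p=\infty$ and $K=2L$. Hence $\tau_\eps=\widetilde O(\eps^{-6})$ with probability tending to one, for every fixed $\eta$ and $B_0$. Only the mean of the losses has to be bounded below.
\end{remark}

\section{A second-moment stationarity theorem}\label{sec:two}
At $p=2$ both arguments above give $\Lambda\gtrsim R\ge H$, so~\eqref{eq:master} says nothing. We instead separate the shocks that are large enough to raise the accumulator well above $R$. At most one of them can occur while the accumulator is still small. Until then, they can increase the potential only by a controlled factor.

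\begin{theorem}[Logarithmic stationarity under BG-0]\label{thm:two}
For every problem in $\cG_2$, every $0<\eps\le1$, and every $n\ge2$, AdaGrad-Norm satisfies
\begin{equation}\label{eq:two}
 \boxed{\quad\Prob\Big\{\min_{t\le n}\norm{\nabla F(x_t)}>\eps\Big\}\le\frac C{\eps\sqrt{\log n}}.\quad}
\end{equation}
In particular, $\inf_t\norm{\nabla F(x_t)}=0$ almost surely.
\end{theorem}
\begin{proof}
Use Section~\ref{sec:stopped} with $R=n^{1/7}$. We may assume that $R$ is large and $\eps\sqrt\ell\ge1$, since otherwise~\eqref{eq:two} holds after enlarging $C$. Then $R\ge1/\eps$ and $T\le n$.

\emph{Step 1: splitting the excess.}
Put $S=R^{7/6}$ and $\pi_t=\Prob_{t-1}(B_{t-1}\le S<\norm{G_t})$. The events in this definition are disjoint for different $t$, so
\begin{equation}\label{eq:pi}
 \E\sum_t\pi_t\le1.
\end{equation}
Let $t<\sigma$ and $s_t=\norm{G(x_t,Z)}_2$. By~\eqref{eq:raw} and~\eqref{eq:local}, $s_t\le C(\ell+U_t/\eps)\le CR$. If $B_{t-1}>S$, then~\eqref{eq:tail} gives
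\[
 W_t\le m_t^2/B_{t-1}\le2s_t^2q_t/S\le CR^{5/6}q_t.
\]
If $B_{t-1}\le S$, then splitting at $\norm{G_t}=S$ gives $m_t\le2Sq_t+s_t\sqrt{\pi_t}$. Use $\min\{a,b+c\}\le\sqrt{ab}+c$ and $\norm{g_t}\le C\sqrt R$ to obtain
\[
 W_t\le(2S\norm{g_t})^{1/2}q_t+s_t\sqrt{\pi_tq_t}\le CR^{5/6}q_t+s_t\sqrt{\pi_tq_t}.
\]
In both cases~\eqref{eq:drift} implies
\[
 \E_{t-1}U_{t+1}\le U_t+CR^{5/6}q_t+C(\ell+U_t/\eps)\sqrt{\pi_tq_t}.
\]

\emph{Step 2: a logarithmic potential.}
Let $V_t=\log(1+R^{-6/7}U_t)$. Concavity gives $V_{t+1}-V_t\le(U_{t+1}-U_t)/(R^{6/7}+U_t)$. Thus, on $\{t<\sigma\}$,
\[
 \E_{t-1}V_{t+1}\le V_t+CR^{-1/42}q_t+C\eps^{-1}\sqrt{\pi_tq_t}.
\]
Sum over $t<\sigma$, and apply~\eqref{eq:log}, \eqref{eq:pi}, and Cauchy--Schwarz. The result is $\E V_\sigma\le C\sqrt\ell/\eps$. On $\{U_\sigma>H\}$ we have $V_\sigma\ge\ell/7-\log(1/\eps)\ge\ell/8$. Hence $\Prob(U_\sigma>H)\le C/(\eps\sqrt\ell)$, and~\eqref{eq:reduction} completes the proof.
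\end{proof}

\section{Matching rare-shock lower bounds}\label{sec:lower}
\subsection{Scalar runs and ramps}
\begin{lemma}[Two scalar estimates]\label{lem:scalar}
Consider~\eqref{eq:norm} in one dimension, with iterates $u_t$.

\textnormal{(a)} Suppose that $G_s=-\gamma(u_s)$ for $s\le t$, where $\gamma>0$. Then
\[
 B_t\le B_0+\eta^{-1}\sum_{s\le t}\gamma(u_s)(u_{s+1}-u_s).
\]
Among these steps, those starting in an interval $I$ have total length at most $|I|+\eta$. If $B_s\le\bar B$ at all of them, their number is at most $(|I|+\eta)\bar B/(\eta\inf_I\gamma)$.

\textnormal{(b)} Suppose that $G_t=-g+a\zeta$, where $g,a\ge0$ are $\F_{t-1}$-measurable and $\zeta$ is a fresh symmetric sign. Then
\[
 0\le\E_{t-1}(u_{t+1}-u_t)\le\eta g\,\{B_{t-1}^2+(a-g)_+^2\}^{-1/2}.
\]
\end{lemma}
\begin{proof}
In (a), $B_s-B_{s-1}\le\gamma(u_s)^2/B_s=\gamma(u_s)(u_{s+1}-u_s)/\eta$. The other claims hold because the steps equal $\eta\gamma(u_s)/B_s\in(0,\eta]$. In (b), the mean step is $\eta\{\phi(a+g)-\phi(a-g)\}/2$, where $\phi(y)=y(B_{t-1}^2+y^2)^{-1/2}$. Now use $0\le\phi'(y)\le(B_{t-1}^2+y^2)^{-1/2}$.
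\end{proof}

Write $x=(u,v)\in\R^2$, with unit vectors $\mathbf e_1,\mathbf e_2$. Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,1/4]$ and $3$ on $[1/2,\infty)$. Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[1/8,3/4]$ and equals $1$ on $[1/4,1/2]$. The ramp profile is
\[
 \Phi(u,v)=\varphi(u)+\chi(u)\sin v.
\]
The second term keeps the gradient large where the slope in $u$ changes sign. Let $C_\Phi$ bound the norms of $\nabla\Phi$ and $\nabla^2\Phi$.

Given positions $r_j$ and heights $E_j$, we use one of two widths:
\begin{equation}\label{eq:widths}
 \lambda_j=r_j\quad\text{(wide ramps)},\qquad\lambda_j=(4C_\Phi E_j/L)^{1/2}\quad\text{(narrow ramps)}.
\end{equation}
The $j$th ramp interval and its shock probability are
\begin{equation}\label{eq:rho}
 I_j=[r_j,r_j+\tfrac34\lambda_j],\qquad\rho_j=\Big\{\frac{4(C_\Phi+1)E_j}{K\lambda_jr_j}\Big\}^{p'}.
\end{equation}
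A sample $Z$ consists of a symmetric sign $\zeta$ and variables $\xi_j\sim\mathrm{Bernoulli}(\rho_j)$, all independent. When $\rho_j\le1$,
\begin{equation}\label{eq:shock}
 \E(\xi_j/\rho_j-1)=0,\qquad\norm{\xi_j/\rho_j-1}_p\le2\rho_j^{-1/p'}=\frac{K\lambda_jr_j}{2(C_\Phi+1)E_j}.
\end{equation}
A \emph{shock} is a query with $u\in I_j$ and $\xi_j=1$ for some $j$.

\subsection{The lower bounds}
\begin{theorem}[Lower bounds in the plane]\label{thm:lower}
For each row below and every small $\eps$, there is a problem on $\R^2$ in the stated class on which AdaGrad-Norm satisfies $\Prob(\tau_\eps>n)\ge1/2$:
\[
\begin{array}{ll}
 \cL_2: & n=\exp(c\eps^{-2}),\\[2pt]
 \cL_p,\ 2<p\le\infty:\quad & n=c\eps^{-6-8/(p-2)},\\[2pt]
 \cG_p,\ 2<p\le\infty: & n=c\eps^{-14-16/(p-2)}.
\end{array}
\]
The noise vanishes at the origin. In the first two rows, the oracle is the gradient of a random loss with Lipschitz gradient.
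\end{theorem}
\begin{proof}
Put $E_j=2^j\Delta/4$, $r_j=E_j/(2\eps)$, and $\gamma_j=E_j/\lambda_j$. Use wide ramps for $\cL_p$ and narrow ramps for $\cG_p$. For small $\eps$ and all $j\ge0$,
\[
 c\le(4C_\Phi E_j/L)^{1/2}\le\lambda_j\le r_j,\qquad r_j\ge8\eta,\qquad\gamma_j\ge2\eps,\qquad\rho_j=C(\eps/\lambda_j)^{p'}<1.
\]
The number $J\ge0$ of ramps is chosen in Step 3.

\emph{Step 1: the objective.}
Define
\[
 F(u,v)=-2\eps u+\sum_{j<J}E_j\Phi\Big(\frac{u-r_j}{\lambda_j},\frac v{\lambda_j}\Big)+\frac L2(u-2r_J)_+^2.
\]
The Hessians of the nonlinear terms have norm at most $L$ and are supported in disjoint vertical strips. So $F$ is $L$-smooth. We have $F(0)=0$, and $F\ge-E_0$ for $u\le r_0$. For $r_j\le u\le2r_j$ and $j\le J$,
\[
 F(u,v)\ge-2E_j+3\sum_{i<j}E_i-E_j=-3E_0.
\]
Beyond $2r_J$, at most $2\eps^2/L$ more is lost. Hence $F\ge-\Delta$ for small $\eps$.

At a point $(u,0)$ with $u\le2r_J$, either $\partial_uF=-2\eps$, or $\varphi'((u-r_j)/\lambda_j)\ne0$ for some $j<J$. In the second case $\partial_vF=\gamma_j$. Therefore
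\begin{equation}\label{eq:large}
 \norm{\nabla F(u,0)}\ge2\eps\qquad(u\le2r_J).
\end{equation}

\emph{Step 2: the oracle.}
Set
\[
 e(x,Z)=\sum_{j<J}\1_{\{u\in I_j\}}\Big(\frac{\xi_j}{\rho_j}-1\Big)\{\nabla F(x)+\gamma_j\mathbf e_1\}+K\zeta(u-r_J)_+\mathbf e_1.
\]
At most one term is nonzero at each point. For $u\in I_j$ the vector in braces has norm at most $(C_\Phi+1)\gamma_j$, so~\eqref{eq:shock} gives $\norm{e(x,Z)}_p\le Kr_j/2$. It follows that $\norm{e(x,Z)}_p\le K\norm x$ everywhere.

For wide ramps, $\gamma_j=2\eps$, and the vector in braces is the gradient of the $j$th ramp. It vanishes on the boundary of its strip and has Lipschitz constant at most $C_\Phi E_j/r_j^2$. By~\eqref{eq:shock}, each term of $e$ is $K$-Lipschitz in $L^p$. Splitting a segment at the strip boundaries shows that the problem lies in $\cL_p$. Each term is also the gradient of a function with Lipschitz gradient.

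\emph{Step 3: climbing the ramps.}
Until a shock occurs or $u_t\ge r_J$, the run is deterministic and stays on the axis $v=0$. The response is $-\gamma_j\mathbf e_1$ on $I_j$ and $-2\eps\mathbf e_1$ elsewhere. While $u_t\in I_j$, Lemma~\ref{lem:scalar}(a) gives
\[
 B_t\le B_0+\eta^{-1}\Big\{2\eps(2r_j+\eta)+\sum_{i\le j}\gamma_i(\lambda_i+\eta)\Big\}\le B_0+CE_j.
\]
The same lemma bounds the number of queries in $I_j$ by $C\lambda_j^2(1+2^{-j}B_0)$. The probability of a shock before reaching $r_J$ is thus at most
\begin{equation}\label{eq:hazard}
 C\eps^{p'}\sum_{j<J}\lambda_j^{2-p'}(1+2^{-j}B_0),
\end{equation}
where $C$ does not depend on $B_0$.

For $p=2$, this is at most $C\eps^2(J+2B_0)$. Take $J=\lfloor c_0\eps^{-2}\rfloor$ with $c_0$ small, so that the bound is at most $1/4$. Reaching $r_J$ takes at least $r_J/\eta\ge2^J$ steps. Together with~\eqref{eq:large}, this proves the first row.

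For $p>2$, let $J$ be the least nonnegative integer with $\lambda_J\ge c_0\eps^{-p/(p-2)}$. The widths grow geometrically, and $p'/(2-p')=p/(p-2)$. So~\eqref{eq:hazard} is at most $Cc_0^{2-p'}$, which is at most $1/4$ for small $c_0$. By~\eqref{eq:widths},
\begin{equation}\label{eq:reach}
 r_J\ge c\eps^{-p/(p-2)}\quad\text{(wide)},\qquad r_J\ge c\lambda_J^2/\eps\ge c\eps^{-(3p-2)/(p-2)}\quad\text{(narrow)}.
\end{equation}

\emph{Step 4: the final descent.}
Suppose the run reaches $r_J$ without a shock. On $[r_J-\eta,r_J]$ the oracle is exact and moves the iterate to the right. Hence the run never returns to a ramp, and it remains on the axis.

Put $s=Kr_J/2$ and $I_*=[3r_J/2,2r_J]$. We may assume that $2\eps\le s/2$. At a query in $I_*$, the response is $(-2\eps+a\zeta)\mathbf e_1$ with $s\le a\le2s$. At the $k$th such query, $B_{t-1}^2\ge(k-1)s^2/4$, so the step has length at most $6\eta/\sqrt k$. By Lemma~\ref{lem:scalar}(b), its conditional mean lies in $[0,4\eta\eps/(s\sqrt k)]$.

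Let $n=\lfloor\{sr_J/(64\eta\eps)\}^2\rfloor$. The conditional means of the first $n$ steps taken from $I_*$ sum to at most $r_J/8$. The centered steps form a martingale whose second moment is at most $C\log(2n)$. To pass $2r_J$, the run needs a block of consecutive steps from $I_*$ with displacement at least $r_J/2-\eta\ge3r_J/8$. If this happens by time $n$, the martingale must reach absolute value $r_J/8$. By Doob's inequality, this has probability at most $C\log(2n)/r_J^2$, which tends to zero because $n\le Cr_J^6$.

Thus $\Prob(\tau_\eps>n)\ge3/4-o(1)$ by~\eqref{eq:large}. Since $n\ge cr_J^4\eps^{-2}$, \eqref{eq:reach} gives the last two rows.
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:two}, and~\ref{thm:lower} together give our main result.

\begin{corollary}[Complexity of AdaGrad-Norm]\label{cor:exact}
For every fixed $\eta,B_0>0$, as $\eps\downarrow0$,
\[
 \boxed{\quad\log N_\eps(\cG_2)\asymp\log N_\eps(\cL_2)\asymp\eps^{-2},\quad}
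\]
and, for $2<p\le\infty$,
\[
 \boxed{\quad N_\eps(\cG_p)=\widetilde\Theta\big(\eps^{-14-16/(p-2)}\big),\qquad N_\eps(\cL_p)=\widetilde\Theta\big(\eps^{-6-8/(p-2)}\big).\quad}
\]
\end{corollary}

\subsection{The initial accumulator}
The same estimates locate the value of $B_0$ at which the exponential loss disappears.

\begin{corollary}[A threshold at $\eps^{-2}$]\label{cor:accumulator}
Fix $\eta$, and let $B_0$ depend on $\eps$. For small $\eps$, with constants independent of $B_0$,
\begin{align*}
 B_0\le c\eps^{-2}&\quad\Longrightarrow\quad N_\eps(\cL_2)\ge\exp(c\eps^{-2}),\\
 B_0=\eps^{-2}\log^6(1/\eps)&\quad\Longrightarrow\quad N_\eps(\cG_2)\le C\eps^{-6}\log^{18}(1/\eps).
\end{align*}
\end{corollary}
\begin{proof}
In the first case, the bound $C\eps^2(J+2B_0)$ in Step 3 above is still at most $1/4$ when $c$ and $c_0$ are small. In the second, take $R=\eps^{-1}\log^4(1/\eps)$, so that $1\le B_0\le R^2$. For $t<\sigma$ we have $W_t\le m_t^2/B_0\le CR^2q_t/B_0$. With $\Lambda=CR^2/B_0$, every term of~\eqref{eq:master} is $O(1/\log(1/\eps))$.
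\end{proof}
The second choice involves none of $L,\Delta,\nu,K$. It attains the BG-0 lower bound of \citet[Theorem~1]{fazla2026} up to logarithms in $\eps$.

\section{Nonconvergence of diagonal AdaGrad}\label{sec:diag}
Lemma~\ref{lem:step} charges every movement to the full gradient norm. This fails for~\eqref{eq:diag}. One coordinate can travel a distance $\sqrt t$ along a very small slope, and thereby create noise of size $\sqrt t$ in another. The second accumulator then grows like $t$, which nearly freezes that coordinate.

\begin{theorem}[Gradients bounded away from zero]\label{thm:diag}
Let $\mathcal C$ be $\cG_\infty$, or $\cL_p$ with $2\le p<\infty$. For every $\eta,B_0>0$ there are $\eps_0>0$ and a problem on $\R^2$ in $\mathcal C$ on which diagonal AdaGrad satisfies
\[
 \boxed{\quad\Prob\Big\{\inf_{t\ge1}\norm{\nabla F(x_t)}\ge\eps_0\ \text{ and }\ F(x_t)\to\infty\Big\}\ge\frac12.\quad}
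\]
Consequently $N_\eps^{\rm diag}(\mathcal C)=\infty$ for $\eps<\eps_0$.
\end{theorem}
\begin{proof}
For $\cG_\infty$ use narrow ramps and $a=1/2$. For $\cL_p$ use wide ramps and $a=1/p$. Put $E_j=2^{aj}\Delta/4$ and $r_j=2^jr$, and keep~\eqref{eq:widths} and~\eqref{eq:rho}. For large $r$, we have $c\le(4C_\Phi E_j/L)^{1/2}\le\lambda_j\le r_j$ and $\rho_j<1$ for all $j$.

\emph{Step 1: an infinite sequence of ramps.}
Define
\[
 \beta(u)=\frac{E_0}r\max\{1,u/r\}^{a-1},\qquad
 f(u)=-\int_0^u\beta(y)\,dy+\sum_{j\ge0}E_j\varphi\Big(\frac{u-r_j}{\lambda_j}\Big).
\]
The Lipschitz constant of $f'$ is at most $E_0/r^2+L/4\le L/2$ for large $r$. On $[r_j,2r_j]$ we have $E_j/(2r_j)\le\beta\le E_j/r_j$, and therefore
\[
 f(u)\ge-E_0-E_j+2\sum_{i<j}E_i.
\]
For $j\ge1$, $2E_{j-1}-E_j\ge(\sqrt2-1)E_j$ because $a\le1/2$. Also $f(u)=-E_0u/r$ for $u\le r$. So $f\ge-\Delta/2$ everywhere, and $f(u)$ grows at least like $|u|^a$ as $|u|\to\infty$.

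For wide ramps let $\gamma=\beta$. For narrow ramps let $\gamma=E_j/\lambda_j$ on $I_j$, and $\gamma=\beta$ elsewhere. The oracle error is
\[
 e(x,Z)=\sum_{j\ge0}\1_{\{u\in I_j\}}\Big(\frac{\xi_j}{\rho_j}-1\Big)\{f'(u)+\gamma(u)\}\mathbf e_1+\frac K2\zeta u\,\mathbf e_2.
\]
On $I_j$, $|f'+\gamma|\le(C_\Phi+1)E_j/\lambda_j$. For wide ramps, $f'+\gamma$ is the derivative of the $j$th ramp there. As in Step 2 of the proof of Theorem~\ref{thm:lower}, \eqref{eq:shock} shows that the first component satisfies the noise condition of $\mathcal C$ with constant $K/2$. So does the second, and hence $e$ satisfies it with constant $K$.

\emph{Step 2: the first coordinate escapes.}
For $0<\eps_0\le1$, run~\eqref{eq:diag} with this error on the auxiliary objective $f(u)-\eps_0v$. The first coordinate evolves on its own, and without shocks it follows the deterministic run of Lemma~\ref{lem:scalar}(a). That lemma gives $B_{t,1}\le B_0+C\sum_{i\le j}E_i\le CE_j$ while $u_t<2r_j$. It then bounds the number of queries by $C\lambda_j^2$ in $I_j$, by $Cr_j^2$ in $[r_j,2r_j)$, and by $Cr^2$ in $[0,r)$. These constants do not depend on $r$. The probability that a shock ever occurs is at most
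\[
 C\sum_{j\ge0}\lambda_j^2\Big(\frac{E_j}{\lambda_jr_j}\Big)^{p'}\le
 \begin{cases}
 Cr^{-2p'/p}\sum_j2^{-jp'/p}&\text{(wide)},\\
 Cr^{-1}\sum_j2^{-j/4}&\text{(narrow)}.
 \end{cases}
\]
Fix $r$ so that this is at most $1/4$, and let constants depend on $r$ from now on. Condition on the absence of shocks. This event is independent of the signs $\zeta_t$. On it, $u_t$ is deterministic and
\begin{equation}\label{eq:escape}
 c\sqrt t-1\le u_t\le\eta t.
\end{equation}

\emph{Step 3: the second coordinate moves logarithmically.}
Its response is $-\eps_0+K\zeta_tu_t/2$. By~\eqref{eq:escape} and $B_0>0$, we have $ct\le B_{t-1,2}\le Ct^{3/2}$ for all $t$, uniformly in $\eps_0\le1$. By Lemma~\ref{lem:scalar}(b), the conditional means of the first $n$ steps sum to at most $C\log(2n)$. By the telescoping bound in~\eqref{eq:log}, the martingale part has second moment at most $C\log(2n)$.

Apply Doob's inequality on the block of times with $2^k\le\log_2(2t)<2^{k+1}$. The martingale exceeds $A2^k$ in absolute value there with probability at most $CA^{-2}2^{-k}$. Sum over $k\ge0$ and use~\eqref{eq:escape}. This gives $A'\ge2$, independent of $\eps_0$, such that with conditional probability at least $3/4$,
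\begin{equation}\label{eq:corridor}
 |v_t|\le h(u_t)\quad\text{for all }t,\qquad h(u):=A'\log(2+u^2).
\end{equation}

\emph{Step 4: a lower-bounded objective.}
Fix a smooth compactly supported $\psi$ with $\psi(y)=y$ for $|y|\le2$, and define
\[
 F(u,v)=f(u)-\eps_0h(u)\,\psi\big(v/h(u)\big).
\]
The map $(y,v)\mapsto y\psi(v/y)$ has bounded first and second derivatives on $\{y\ge1\}$. Also $h\ge1$, and $h',h''$ are bounded. Hence $F$ is $L$-smooth for small $\eps_0$. Since $f\ge-\Delta/2$ and $f/h\to\infty$ as $|u|\to\infty$, a small $\eps_0$ also ensures $F\ge-\Delta$. As $F(0)=0$, the problem with oracle $\nabla F+e$ lies in $\mathcal C$.

The function $F$ equals $f(u)-\eps_0v$ in a neighborhood of $\{|v|\le h(u)\}$. On the event~\eqref{eq:corridor}, induction shows that the run on $F$ coincides with the auxiliary run. Along it, $\partial_vF=-\eps_0$ and $F(x_t)\ge f(u_t)-h(u_t)\to\infty$. The probability is at least $(3/4)^2>1/2$.
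\end{proof}

On the same problem, SGD with the decreasing stepsizes of \citet[Corollary~3.6]{wu2026} has $\norm{\nabla F(x_t)}\to0$ almost surely.

\begin{remark}[The scalar recursion is also unstable]\label{rem:unstable}
Delete the second coordinate and use narrow ramps. The result is a one-dimensional problem in $\cG_\infty$, on which~\eqref{eq:norm} and~\eqref{eq:diag} coincide. With probability at least $3/4$ the run crosses every ramp, in steps of length at most $\eta$. The widths $\lambda_j$ and slopes $E_j/\lambda_j$ both tend to infinity. So $f(u_t)\to\infty$ and $\limsup_t|f'(u_t)|=\infty$. The infimum in Theorem~\ref{thm:two} therefore cannot be replaced by a limit.
\end{remark}

The remaining class, $\cL_\infty$, needs no rare shocks to produce an exponential lower bound. The next oracle has the affine form of \citet[Example~9.1]{wu2026}.

\begin{example}[A convex objective with affine two-point noise]\label{ex:affine}
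Let $n=\lfloor\exp(c_0\eps^{-4/3})\rfloor$ and $\delta=\Delta/\{4\log(1+\eta n)\}$. Take $e(x,Z)=K\zeta u\,\mathbf e_2$, and define $F$ by $F(0)=0$ and
\[
 \partial_uF=-\frac\delta{1+u_+}+\frac L2(u-\eta n)_+,\qquad
 \partial_vF=-2\eps+L\Big(v-\frac\Delta{8\eps}\Big)_+.
\]
For small $\eps$, $F$ is convex and $L$-smooth. Its initial gap is at most $\Delta/2+(\delta^2+2\eps^2)/L\le\Delta$, so the problem lies in $\cL_\infty$.

For $t\le n$, Lemma~\ref{lem:scalar}(a) gives $B_{t,1}\le B_0+C\delta\log(1+\eta n)\le C$. Hence $(1+u_{t+1})^2\ge(1+u_t)^2+c\delta$. Stop the run when $v_t$ first exceeds $\Delta/(8\eps)$. Before that time, $B_{t-1,2}\ge c\sqrt\delta\,t$ for $C/\delta\le t\le n$. By Lemma~\ref{lem:scalar}(b), the conditional means of the steps in $v$ sum to at most
\[
 C\eps(\delta^{-1}+\delta^{-1/2}\log n)\le C\eps(\log n)^{3/2}\le\Delta/(16\eps)
\]
when $c_0$ is small. The martingale part has second moment at most $C\log n=o(\eps^{-2})$. By Doob's inequality, with probability tending to one, the run is not stopped by time $n$. On that event $\partial_vF(x_t)=-2\eps$ for all $t\le n$. Therefore
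\[
 N_\eps^{\rm diag}(\cL_\infty)\ge\exp(c\eps^{-4/3}).
\]
\end{example}

\section{Discussion and scope}\label{sec:discussion}
With a deterministic stepsize, displacement has to be paid for by descent, and this keeps SGD in a region where the noise is manageable. AdaGrad's normalization supplies a second source of displacement, and this source grows stronger with distance. Higher moments and two-point regularity limit it in different ways, which accounts for the two families of exponents. Separate accumulators break the link between displacement and the full gradient norm.

\paragraph{Scope.}
The upper bounds concern the best iterate. They do not bound the average squared gradient, and they give no procedure for identifying that iterate. Remark~\ref{rem:unstable} rules out almost-sure convergence of the gradients on $\cG_p$. We have not optimized the logarithmic factors or the dependence on the fixed parameters. The problems in Theorem~\ref{thm:lower} and Example~\ref{ex:affine} depend on $\eps$, whereas the problem in Theorem~\ref{thm:diag} does not. The narrow-ramp oracles and the planar oracles of Section~\ref{sec:diag} are unbiased vector fields, and we do not claim that they are gradients of sample losses. All lower bounds are specific to~\eqref{eq:norm} and~\eqref{eq:diag}. In particular, variance reduction attains $\eps^{-4}$ under mean-square smoothness \citep{fazla2026}.

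\paragraph{Directions suggested by the analysis.}
For diagonal AdaGrad on $\cL_\infty$ we have only a lower bound. Its complexity for uniformly smooth sample losses is also open, because symmetry of the sample Hessians excludes the oracle of Example~\ref{ex:affine}. Momentum and exponential averaging, as in Adam, change the number of steps needed to cross a ramp and require a separate analysis.

\end{document}
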